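# A Manifold Perspective on the Depth of Graph Neural Networks: ⌈d/2⌉+1 Layers Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) alternate graph filters with pointwise nonlinearities. The known bounds on how many layers they need grow with the number of nodes, and universality theorems for large graphs leave the depth unrestricted. We determine the required depth for spectral GNNs on graphs sampled from a real-analytic manifold of dimension $d$. For every input signal, networks with $\lceil d/2\rceil+1$ layers approximate networks of any depth in mean square, when the width and the filter order are free. This number is optimal in every dimension. We construct a task on which networks of this depth reach arbitrarily small risk, while shallower networks do almost no better than predicting zero. The same exact threshold holds for node-level and graph-level tasks. In particular, two layers suffice on curves and surfaces. The proof shows that, until the features determine the Laplacian on the part of the geometry that they see, each layer must reveal at least two new coordinates.

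## 1 Introduction

Graph neural networks with spectral filters (Defferrard et al., 2016) are a standard model for data on point clouds, meshes and spheres (Defferrard et al., 2020). Their parameters do not depend on the size of the graph, so one network can process a domain at many resolutions. A basic design question is how many layers such a network needs.

Existing theory gives no answer that is independent of the resolution. Message passing is governed by colour refinement (Xu et al., 2019; Morris et al., 2019), which can take $N-1$ rounds on $N$ nodes (Kiefer & McKay, 2020). In the large-graph limit, the functions that GNNs compute have been characterized by letting the depth grow without bound (Keriven et al., 2021; Keriven & Vaiter, 2023). These results leave open whether, on graphs sampled from a manifold, there is a depth beyond which further layers add nothing.

We answer this question with the idea that Wang et al. (2025) used to study generalization. The coefficients of a GNN also define a manifold neural network (MNN). The empirical risk of the former converges to the statistical risk of the latter, and the MNN can be analyzed through the spectrum of the Laplace operator. They use this correspondence for a fixed architecture. We use it to compare architectures. On a manifold, features have differentials, so we can count the independent coordinates that each layer reveals.

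Our contributions are the following.

1. We prove that $L^*=\lceil d/2\rceil+1$ layers match the risk of networks of any depth, for node-level tasks (Theorem 1) and graph-level tasks (Theorem 2). No genericity or eigengap condition is needed.
2. We prove that $L^*-1$ layers do not suffice, in any dimension and for either task. The separation holds at every width and filter order.
3. We show that one further layer gives approximation in the supremum norm, uniformly over compact sets of input signals (Corollary 1).

Throughout, a layer is one filter bank followed by a nonlinearity, so depth does not count hops. The weights are held fixed as the graph grows. The manifold and the sampling density are real-analytic, while the signals need only be continuous.

## 2 Related works

### 2.1 Depth and expressive power of GNNs

**Finite graphs.** Kiefer & McKay (2020) show that the bound $N-1$ on the rounds of colour refinement is attained. Lichter et al. (2019) study a refinement of pair colourings in which each round counts walks of any length, and show that it needs $\Theta(N)$ rounds in the worst case. This is the closest discrete analogue of our question. Loukas (2020) gives lower bounds on the product of depth and width. Wang & Zhang (2022) prove that a linear spectral GNN is universal on a fixed graph if the spectrum is simple and the input contains every frequency. We assume neither condition. Pacini et al. (2025) show that the separation power of networks equivariant to a finite group stabilizes at some finite depth.

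**Graph limits.** Keriven et al. (2021) and Böker et al. (2023) prove approximation theorems for limits of GNNs using the Stone–Weierstrass theorem. Keriven & Vaiter (2023) describe the computable functions as the closure of the inputs under the limit operator and pointwise maps. Our Lemma 1 is a layer-by-layer version of that description. To our knowledge, no bound on the number of steps in this closure was known for manifolds. Lanthaler et al. (2023) obtain universality of neural operators with one averaging layer, but their networks receive the spatial coordinates as input. Ours receive only the signal and the Laplacian.

### 2.2 Neural networks on manifolds

MNNs are the limits of GNNs on sampled manifolds (Wang et al., 2022). This limit has been used to study generalization (Wang et al., 2025; Keriven & Viegas, 2026) and the training of shallow networks (Tengler et al., 2026).

In geometry, Mendes & Radeschi (2020) and Lin et al. (2025) relate algebras of functions closed under the Laplacian to quotients of spheres and homogeneous spaces. We borrow the local picture from their work: such an algebra defines a submersion through which the Laplacian descends. Our question is how many steps it takes to generate the algebra. Our lower bound uses a ground-state transform and a small invariant space of functions, in the spirit of quasi-exactly solvable operators (Turbiner, 1988).

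## 3 Preliminaries

### 3.1 Graph neural networks

**Setup.** A weighted graph on $N$ nodes with adjacency matrix $\mathbf A$ has Laplacian $\mathbf L_N=\operatorname{diag}(\mathbf A\mathbf 1)-\mathbf A$. Graph signals carry the norm $\|\mathbf x\|_N^2=N^{-1}\sum_i[\mathbf x]_i^2$.

**Filters and frequency response.** A filter has a frequency response of the form
$$\hat h(\lambda)=\sum_{k=0}^{K-1}h_ke^{-k\lambda},$$
and acts on graph signals as $\hat h(\mathbf L_N)$. We call it *low-pass* if $h_0=0$. A low-pass response and its derivative decay exponentially, so it satisfies the spectral continuity assumption of Wang et al. (2025) with some constant.

**Graph neural networks.** From input features $\mathbf x_0^q$, a GNN with $L$ layers computes
$$\mathbf x_l^p=\sigma\Big(\sum_q\hat h_l^{pq}(\mathbf L_N)\,\mathbf x_{l-1}^q+b_l^p\Big),\qquad l=1,\dots,L. \tag{1}$$
Its output is $\Phi_{\mathbf G}(\mathbf H,\mathbf L_N,\mathbf x)=c_0+\sum_pc_p\mathbf x_L^p$, where $\mathbf H$ collects all parameters. We write $\mathcal H_L$ for the set of $L$-layer networks of all finite widths and filter orders.

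### 3.2 Manifold neural networks

**Setup.** Let $\mathcal M$ be a compact connected smooth submanifold of a Euclidean space, without boundary and of dimension $d\ge1$. Let $\mu$ be a probability measure with positive density $\rho$. The weighted Laplace operator
$$\mathcal Lv=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla v)$$
is self-adjoint on $L^2(\mu)$ and has discrete spectrum. Let $\Pi_\lambda$ be the projection onto its $\lambda$-eigenspace, and put
$$\Gamma(u,v)=\tfrac\rho2\langle\nabla u,\nabla v\rangle=\tfrac12\big(u\mathcal Lv+v\mathcal Lu-\mathcal L(uv)\big).$$
For smooth $u=(u_1,\dots,u_k)$ and smooth $\varphi$, the chain rule reads
$$\mathcal L\varphi(u)=\sum_a\partial_a\varphi(u)\,\mathcal Lu_a-\sum_{a,b}\partial_a\partial_b\varphi(u)\,\Gamma(u_a,u_b). \tag{2}$$

**Manifold neural networks.** An input signal is a continuous map $f:\mathcal M\to\mathbb R^{F_0}$. The MNN $\Phi(\mathbf H,\mathcal L,f)$ is obtained from (1) by replacing $\mathbf L_N$ with $\mathcal L$ and keeping the parameters.

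## 4 Depth analysis of GNNs based on manifolds

Draw $x_1,\dots,x_N$ independently from $\mu$, and let $\mathbf P_Nv=(v(x_i))_{i\le N}$.

**Definition 1** ($\epsilon$-graph). The edge weights are
$$\mathbf A_{ij}=\frac{d+2}{N\epsilon^{d/2+1}v_d}\,\mathbb 1\{\|x_i-x_j\|^2\le\epsilon\},$$
where $v_d$ is the volume of the unit ball of $\mathbb R^d$. As $N\to\infty$, we take $\epsilon\to0$ and $N\epsilon^{d/2+1}\to\infty$.

We work under three assumptions.

**Assumption 1** (Analytic geometry). The manifold has a real-analytic structure in which its Riemannian metric and $\rho$ are real-analytic.

**Assumption 2** (Nonlinearity). The function $\sigma$ is Lipschitz and not affine.

**Assumption 3** (Loss). The loss $\ell\ge0$ is continuous, and is 1-Lipschitz in its first argument.

Assumption 1 covers spheres, flat tori, compact homogeneous spaces, closed hyperbolic manifolds and compact nonsingular real algebraic varieties, each with any positive analytic density. Assumption 2 covers ReLU, the modulus and the sigmoid. We set
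$$L^*=\lceil d/2\rceil+1.$$

### 4.1 Depth for node label prediction

Let $g$ be a continuous target function on $\mathcal M$. The empirical and statistical risks are
$$R_{\mathbf G}(\mathbf H)=\frac1N\sum_{i=1}^N\ell\big([\Phi_{\mathbf G}(\mathbf H,\mathbf L_N,\mathbf P_Nf)]_i,\,g(x_i)\big),\qquad R_{\mathcal M}(\mathbf H)=\int\ell\big(\Phi(\mathbf H,\mathcal L,f),g\big)\,d\mu.$$
For each fixed $\mathbf H$, the first converges to the second in probability (Proposition 1).

**Theorem 1.** Suppose Assumptions 1–3 hold.

1. For every input $f$, every network $\mathbf H$ of any depth and every $\eta>0$, there is $\mathbf H'\in\mathcal H_{L^*}$ with low-pass filters such that
$$\|\Phi(\mathbf H',\mathcal L,f)-\Phi(\mathbf H,\mathcal L,f)\|_{L^2(\mu)}<\eta.$$
Hence, for every target, $\inf_{\mathcal H_{L^*}}R_{\mathcal M}=\inf_L\inf_{\mathcal H_L}R_{\mathcal M}$. Moreover, $R_{\mathbf G}(\mathbf H')\le R_{\mathbf G}(\mathbf H)+\eta$ with probability tending to one.

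2. For every $d\ge1$ and $\eta\in(0,1)$, there are a $d$-dimensional torus satisfying Assumption 1, a scalar eigenfunction $f$ and an analytic target $g\ne0$ such that, for the absolute loss,
$$\inf_{\mathcal H_{L^*}}R_{\mathcal M}=0,\qquad \inf_{\mathcal H_L}R_{\mathcal M}\ge(1-\eta)\|g\|_{L^1(\mu)}\quad\text{for all }L<L^*.$$

*Proof.* See Appendix F. ∎

The zero network has risk $\|g\|_{L^1(\mu)}$. Part 2 therefore says that removing one layer can remove almost all predictive power.

The value of $L^*$ comes from a count. The filters of layer $j$ have access to a space $E_j$ spanned by eigenfunctions. Near a typical point, these functions depend on some number $k_j\le d$ of coordinates. If they realize every second-order Taylor polynomial in those coordinates, then they determine how $\mathcal L$ acts there, and no later layer separates further typical points. We prove that this always happens when $k_j\le k_{j-1}+1$. An unfinished network must therefore have $k_1\ge1$, $k_2\ge3$, $k_3\ge5$, and so on. This can last for at most $\lceil d/2\rceil$ layers.

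### 4.2 Depth for graph classification

Consider $J$ manifolds $\mathcal M_i$ of dimension at most $d$, with measures $\mu_i$, operators $\mathcal L_i$, signals $f_i$ and labels $Y_i\in\mathbb R$. The prediction is the mean output, and the statistical risk is
$$R_{\mathcal M}(\mathbf H)=\sum_{i=1}^J\ell\Big(\int\Phi(\mathbf H,\mathcal L_i,f_i)\,d\mu_i,\;Y_i\Big).$$
The empirical risk uses the mean GNN output on one graph sampled from each manifold. Each graph is built as in Definition 1, with the dimension of its own manifold.

**Theorem 2.** Suppose Assumptions 1–3 hold.

1. For every network $\mathbf H$ of any depth and every $\eta>0$, there is $\mathbf H'\in\mathcal H_{L^*}$ with low-pass filters such that $R_{\mathcal M}(\mathbf H')<R_{\mathcal M}(\mathbf H)+\eta$. The same inequality holds for the empirical risks with probability tending to one.

2. For every $d\ge1$, there are two $d$-dimensional tori satisfying Assumption 1, with scalar input signals, on which every MNN with fewer than $L^*$ layers makes the same prediction. Networks with $L^*$ layers make predictions arbitrarily close to $0$ on the first and $1$ on the second.

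*Proof.* See Appendix F. ∎

These theorems concern finitely many signals. They extend to compact families as follows.

**Corollary 1.** Suppose Assumptions 1 and 2 hold, and let $\mathcal K_i\subset C(\mathcal M_i;\mathbb R^{F_0})$ be compact.

1. Every MNN is a limit of MNNs with $L^*+1$ layers, uniformly in $i$, $f\in\mathcal K_i$ and $x\in\mathcal M_i$.
2. The mean output of every MNN is a limit, uniformly in $i$ and $f\in\mathcal K_i$, of polynomials in the mean outputs of MNNs with $L^*$ layers.

*Proof.* See Appendix F. ∎

## 5 An explicit example

In place of numerical experiments, we give the manifolds that attain the lower bounds. Let $m=\lceil d/2\rceil$. We describe the case $d=2m-1$. For $d=2m$, add one angle $z$ and the term $-\partial_z^2$ to the operator. This changes none of the arguments.

Give the torus the angles $y_1,w_1,y_2,\dots,w_{m-1},y_m$. Fix a small $\delta>0$ and a bit $\theta\in\{0,1\}$. Set
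$$t_j=\delta\cos w_j,\quad\chi_j(y)=\cos3y\quad(j<m),\qquad t_m=\theta\delta,\quad\chi_m(y)=9\sin y+5\sin3y.$$
Let $s_1=0$, let $s_j=\delta\cos w_{j-1}$ for $j\ge2$, and define
$$\nu_j=1+t_j\chi_j(y_j),\qquad\psi_j=1+s_j\cos y_j,\qquad\beta_j=\frac{\cos y_j}{\psi_j}.$$
For $j<m$, write $D_j=-\nu_j^{-1}\partial_{w_j}(\nu_j\partial_{w_j})$. Put $\kappa_1=0$ and $\kappa_j=D_{j-1}s_j$ for $j\ge2$. Then define
$$\tau_j=\frac{s_j+\kappa_j}{2-s_j^2},\qquad a_j=\frac1{\nu_j\sin y_j}\int_0^{y_j}\big(1+t_j\chi_j(y)\big)\big(\cos y+\tau_j\cos2y\big)\,dy. \tag{3}$$
Let $\mu_\theta$ be the probability measure with Lebesgue density $\omega\propto\prod_j\psi_j^2\nu_j$. The operator is
$$\mathcal L=-\frac1\omega\Big[\sum_{j=1}^m\partial_{y_j}(\omega a_j\partial_{y_j})+\sum_{j=1}^{m-1}\partial_{w_j}(\omega\,\partial_{w_j})\Big]. \tag{4}$$
Appendix E shows that (4) is the weighted Laplace operator of a manifold $\mathcal M_\theta$ satisfying Assumption 1. The input is $f=\cos y_1$. For the node-level task, the target is $g=\sin y_m$ on $\mathcal M_1$.

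The coefficients are chosen so that $\mathcal L$ preserves the functions that are affine in $\beta_j$, with coefficients depending on the earlier angles. Its action on these functions does not involve $t_j$, so linear filtering cannot reveal $t_j$. Its action on $\beta_j^2$ does involve $t_j$. Each nonlinearity therefore lets the network advance by one link of the chain, and the bit $\theta$ sits at the end.

## 6 Conclusion

On graphs sampled from analytic $d$-dimensional manifolds, the worst-case depth needed to match every deeper GNN is exactly $\lceil d/2\rceil+1$. It does not depend on the number of nodes, the curvature, the topology or the accuracy.

Three questions remain. We do not bound the width or filter order of the shallow network, so extra depth may still be more efficient. Our upper bound uses analyticity, and we do not prove it for all smooth manifolds. For uniform node-level approximation, our results place the threshold at $L^*$ or $L^*+1$ without deciding between them.

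## Impact Statement

This work is theoretical. It may help in choosing the depth of networks for data of low intrinsic dimension. It concerns what networks can represent, and gives no guarantee about what training will find.

## A Convergence of GNN to MNN

The appendices use the following standard facts about $\mathcal L$.

- Its eigenfunctions are analytic, and the eigenfunction expansion of a smooth function converges in $C^\infty$.
- The eigenvalue counting function grows polynomially, and $\|\Pi_\lambda v\|_\infty\le C(1+\lambda)^d\|\Pi_\lambda v\|_2$.
- The operators $e^{-t\mathcal L}$ form a strongly continuous contraction semigroup on continuous functions. For $t>0$, they map $L^2$ boundedly into the continuous functions.

The next statement is a qualitative form of the convergence used by Wang et al. (2025). We include a proof for our architecture.

**Proposition 1.** For fixed $\mathbf H$ and continuous $f$,
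$$\|\Phi_{\mathbf G}(\mathbf H,\mathbf L_N,\mathbf P_Nf)-\mathbf P_N\Phi(\mathbf H,\mathcal L,f)\|_N\to0$$
in probability. Consequently, $R_{\mathbf G}(\mathbf H)\to R_{\mathcal M}(\mathbf H)$ in probability for both tasks.

*Proof.* For smooth $v$, the standard consistency estimate (Calder & García Trillos, 2022) states that, uniformly in $x$,
$$\frac{d+2}{\epsilon^{d/2+1}v_d}\int_{\|x-y\|^2\le\epsilon}\big(v(x)-v(y)\big)\,d\mu(y)=\mathcal Lv(x)+O(\sqrt\epsilon).$$
Given $x_i$, the quantity $N[\mathbf L_N\mathbf P_Nv]_i$ is a sum of $N-1$ independent terms. Each is $O(\epsilon^{-(d+1)/2})$ and is nonzero with probability $O(\epsilon^{d/2})$. Hence
$$\mathbb E\|\mathbf L_N\mathbf P_Nv-\mathbf P_N\mathcal Lv\|_N^2=O\big(\epsilon+N^{-1}\epsilon^{-d/2-1}\big)\to0.$$
If $\mathcal Lv=\lambda v$, the spectral theorem gives
$$\|(e^{-k\mathbf L_N}-e^{-k\lambda})\mathbf P_Nv\|_N\le k\|(\mathbf L_N-\lambda)\mathbf P_Nv\|_N.$$
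Finite sums of eigenfunctions are uniformly dense in the continuous functions, and both semigroups are contractions. So for every continuous $v$,
$$\|e^{-k\mathbf L_N}\mathbf P_Nv-\mathbf P_Ne^{-k\mathcal L}v\|_N\to0$$
in probability. Induction over the layers, using that $\sigma$ is Lipschitz, proves the first claim. The second follows from Assumption 3 and the law of large numbers. ∎

## B Functions computed at each depth

We treat both tasks together. Let $X$ be a finite disjoint union of manifolds satisfying Assumption 1, each of dimension at most $d$ and each with an input signal. Let $\mu$ be the average of their measures. The operators $\mathcal L$ and $\Pi_\lambda$ act componentwise, and one network defines one continuous function on $X$.

Let $A_0$ be the linear span of $1$ and the input channels. For $j\ge1$, define
$$E_j=\operatorname{span}\{\Pi_\lambda v:\ v\in A_{j-1},\ \lambda\ge0\},\qquad A_j=\text{the algebra generated by }E_j.$$
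Each $E_j$ contains $1$, is spanned by countably many eigenfunctions, and satisfies $\mathcal LE_j\subset E_j\subset E_{j+1}$. Put $A_\infty=\bigcup_{j\ge1}A_j$. All its elements are analytic. A bar denotes closure in the supremum norm.

**Lemma 1.** The uniform closure of the outputs of $\mathcal H_L$ is $\overline{A_L}$. The same holds if only low-pass filters are allowed.

*Proof.* For $v\in A_{l-1}$ and $t>0$, the series $e^{-t\mathcal L}v=\sum_\lambda e^{-t\lambda}\Pi_\lambda v$ converges uniformly, so its sum lies in $\overline{E_l}$. By continuity, this extends to $t=0$ and to $v\in\overline{A_{l-1}}$. By induction, the arguments of $\sigma$ in layer $l$ lie in $\overline{E_l}$. Approximating $\sigma$ by polynomials shows that the features of layer $l$ lie in $\overline{A_l}$.

For the converse, let $S=e^{-\mathcal L}$. Each eigenvalue $e^{-\lambda}$ is isolated in the spectrum of $S$. Choose polynomials $q_n$ that converge uniformly on this spectrum to $e^\lambda$ times the indicator of $e^{-\lambda}$. Then the low-pass filters $Sq_n(S)$ converge to $\Pi_\lambda$ in the operator norm from $L^2$ to $C(X)$.

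Suppose that affine combinations of features of layer $l-1$ approximate every element of $A_{l-1}$. This is true for $l=1$. Running networks in parallel, we can then approximate any finite collection of elements of $E_l$ by arguments of $\sigma$ in layer $l$.

For continuous nonpolynomial $\sigma$, the span of the functions $z\mapsto\sigma(w\cdot z+b)$ is dense in the continuous functions on any compact subset of $\mathbb R^n$ (Leshno et al., 1993). Assumption 2 makes $\sigma$ nonpolynomial. So affine combinations of features of layer $l$ approximate every polynomial in elements of $E_l$. ∎

## C Growth of the rank

The next lemma lets us study the global operators $\Pi_\lambda$ by local calculations.

**Lemma 2.** Let $p$ be analytic on $X$, and let $z,z'\in X$. If $\mathcal L^np(z)=\mathcal L^np(z')$ for all $n\ge0$, then $\Pi_\lambda p(z)=\Pi_\lambda p(z')$ for all $\lambda$.

*Proof.* Cauchy estimates give $\|\mathcal L^np\|_2\le C^{n+1}(2n)!$. Since $\lambda^n\|\Pi_\lambda p\|_2\le\|\mathcal L^np\|_2$, optimizing over $n$ gives
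$$\|\Pi_\lambda p\|_2\le C'e^{-c\sqrt\lambda}$$
for some $c>0$ (see also Seeley, 1969).

Put $c_\lambda=\Pi_\lambda p(z)-\Pi_\lambda p(z')$. The series $F(t)=\sum_\lambda c_\lambda\cos(t\sqrt\lambda)$ converges absolutely and uniformly in the strip $|\operatorname{Im}t|<c/2$, so $F$ is holomorphic there. It is even, and
$$F^{(2n)}(0)=(-1)^n\big(\mathcal L^np(z)-\mathcal L^np(z')\big)=0.$$
Thus $F\equiv0$. Averaging $F(t)\cos(t\sqrt\lambda)$ over $[-T,T]$ and letting $T\to\infty$ gives $c_\lambda=0$. ∎

The *2-jet* of a function at a point is its Taylor polynomial of order two.

**Lemma 3.** Let $j\ge1$, and let $u=(u_1,\dots,u_k)\in E_j^k$ be a submersion on an open set $W\subset X$. Suppose that every $v\in E_j$ is constant on the fibres of $u|_W$, and write $v=\hat v(u)$ on $W$. Assume one of the following:

(i) every $\Gamma(u_a,u_b)$ is constant on the fibres of $u|_W$;

(ii) at each point of $u(W)$, the functions $\hat v$ with $v\in E_j$ realize all 2-jets.

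Then every element of $A_\infty$ is constant on the fibres of $u|_W$.

The set $W$ may be disconnected. We allow $k=0$, in which case $W$ is a single fibre.

*Proof.* First, (ii) implies (i). Given $q\in u(W)$, choose $v\in E_j$ such that $\hat v$ has the same 2-jet at $q$ as $(u_a-q_a)(u_b-q_b)$. By (2), $\mathcal Lv=-2\Gamma(u_a,u_b)$ on the fibre over $q$. Since $\mathcal Lv\in E_j$, this is constant on that fibre.

Now assume (i). Let $\mathcal B$ be the algebra of analytic functions on $X$ that are constant on the fibres of $u|_W$. It contains $E_j$, and hence each $\mathcal Lu_a$. On $W$, an element of $\mathcal B$ is a smooth function of $u$, so (2) gives $\mathcal L\mathcal B\subset\mathcal B$. Lemma 2, applied to pairs of points in a fibre, gives $\Pi_\lambda\mathcal B\subset\mathcal B$. By induction, $A_i\subset\mathcal B$ for all $i\ge j$. ∎

Fix a component $\mathcal M$ of $X$. The *rank* of $E_j$ on $\mathcal M$ is
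$$k_j=\max_{x\in\mathcal M}\dim\{dv(x):v\in E_j\}.$$
Call a point *regular* if it attains the maximum. By analyticity, the regular points form an open set of full measure.

Near a regular point, choose $u\in E_j^{k_j}$ with independent differentials, and extend it to analytic coordinates ranging over a box. On this box, every $v\in E_j$ is a function $\hat v(u)$. We say that $E_j$ is *complete* at the point if these functions $\hat v$ realize all 2-jets there.

Equivalently, the 2-jets of $E_j$ at that regular point of $\mathcal M$ span a space of dimension $\binom{k_j+2}2$, the largest possible. Linear independence of finitely many 2-jets is the nonvanishing of an analytic wedge product. So completeness at one regular point implies completeness on an open set of full measure. In that case we call $E_j$ complete on $\mathcal M$.

**Lemma 4.** On each component, the following hold for $j\ge1$.

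(a) If $E_j$ is complete, then $E_i$ is complete for all $i\ge j$.

(b) If $k_{j+1}\le k_j+1$, then $E_{j+1}$ is complete.

(c) The space $E_{L^*}$ is complete.

*Proof.* (a) Apply Lemma 3(ii) on a small box around a point of completeness. On this box, all elements of $E_i$ are functions of $u$. Regular points of $E_i$ are dense, so $k_i=k_j$. Since $E_i\supset E_j$, it is complete.

(b) Work near a point that is regular for both spaces, and choose $u\in E_j^{k_j}$ as above. If $\varphi$ is a polynomial, then $\varphi(u)\in A_j$. Its eigenfunction expansion shows that
$$\mathcal L^n\varphi(u)\ \text{ is a }C^\infty\text{ limit of elements of }E_{j+1},\qquad n\ge0. \tag{5}$$
If $k_{j+1}=k_j$, the case $n=0$ proves completeness, because subspaces of the finite-dimensional space of 2-jets are closed.

Suppose $k_{j+1}=k_j+1$. Choose $y\in E_{j+1}$ so that $(u,y)$ is part of a coordinate system on a box. All elements of $E_{j+1}$ are functions of $(u,y)$ there. By (5), so are the functions $\Gamma(u_a,u_b)$. If none of them depended on $y$, Lemma 3(i) would make $y$ a function of $u$, which is false. Hence there is a point $(u^0,y^0)$ at which
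$$\partial_y\Gamma(u_a,u_b)\ne0\quad\text{for some }a,b. \tag{6}$$

Let $\Lambda$ be a linear functional on 2-jets in $(u,y)$ at this point that annihilates $E_{j+1}$. We show that $\Lambda=0$. By (5), it annihilates every $\mathcal L^n\varphi(u)$. Taking $n=0$ shows that it has the form
$$\Lambda=c_2\,\partial_y^2+(b\cdot\partial_u)\,\partial_y+c_1\,\partial_y,\qquad\text{evaluated at }(u^0,y^0).$$
For $\xi\in\mathbb R^{k_j}$, put $r=\xi\cdot(u-u^0)$ and $\gamma=\Gamma(r,r)$. By (6), $\partial_y\gamma(u^0,y^0)$ is a nonzero quadratic form in $\xi$. By (2), for $n\ge2$,
$$\mathcal L(r^n)=nr^{n-1}\mathcal Lr-n(n-1)r^{n-2}\gamma.$$
Since $\mathcal Lr\in E_j$, the first term is a function of $u$, and $\Lambda$ annihilates it. The cases $n=2$ and $n=3$ therefore give
$$\Lambda\gamma=0,\qquad0=\Lambda(r\gamma)=(b\cdot\xi)\,\partial_y\gamma.$$
The second identity holds for every $\xi$, so $b=0$.

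Now $\Lambda$ only differentiates along the line $u=u^0$. On that line $r=0$, so $\mathcal L^2(r^4)=24\gamma^2$ there. Therefore
$$0=\Lambda(\gamma^2)=2\gamma\,\Lambda\gamma+2c_2(\partial_y\gamma)^2=2c_2(\partial_y\gamma)^2.$$
Thus $c_2=0$, and then $\Lambda\gamma=0$ gives $c_1=0$.

(c) Suppose $E_n$ is not complete. By (a), none of $E_1,\dots,E_n$ is complete. A space of rank zero is complete, since it contains $1$. So $k_1\ge1$. By (b), $k_{j+1}\ge k_j+2$ for $j<n$. It follows that $2n-1\le k_n\le d$, that is, $n\le\lceil d/2\rceil$. ∎

## D Stabilization of the depth hierarchy

**Proposition 2.**

(a) Every element of $A_\infty$ is an $L^2(\mu)$ limit of elements of $A_{L^*}$.

(b) $A_\infty=A_{L^*+1}$.

*Proof.* Write $E=E_{L^*}$, and fix a countable spanning set $\mathcal V$ of $E$.

**Step 1: an exceptional null set.** Take a component on which $E$ has rank $k\ge1$, and a tuple $u\in\mathcal V^k$. Cover the points of this component where $du$ has rank $k$ by countably many analytic coordinate boxes $W$ whose first $k$ coordinates are $u$. On each box, write $v=\hat v_W(u)$ for $v\in E$. Do this for all such components and tuples.

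Let $\mathcal N$ be the union of the following sets.

1. The points at which $E$ is not regular or not complete.
2. For each box $W$, with its tuple $u$, and each component $\mathcal M'$: the points $x\in W$ for which $u(x)$ is a critical value of $u|_{\mathcal M'}$.
3. For two boxes $W,W'$ with the same tuple $u$, and each $v\in\mathcal V$ such that $\hat v_W-\hat v_{W'}$ is not identically zero on $u(W)\cap u(W')$: the points of $W\cup W'$ that $u$ maps to a zero of this difference.

The first set is null by Lemma 4(c). Sets of the second kind are null by Sard's theorem, since $u$ is a submersion on $W$. Sets of the third kind are null because $u(W)\cap u(W')$ is a box, and a nonzero analytic function on a box has a null zero set. The union is countable, so $\mu(\mathcal N)=0$.

**Step 2: separation outside $\mathcal N$.** Let $x,x'\notin\mathcal N$ satisfy $v(x)=v(x')$ for all $v\in E$. We claim that $p(x)=p(x')$ for all $p\in A_\infty$.

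Let $k$ and $k'$ be the ranks of $E$ on the components of $x$ and $x'$. By symmetry, assume $k\ge k'$. If $k=0$, apply Lemma 3(i) to the union of these components.

Otherwise, choose a box $W\ni x$ with tuple $u$. Since $u(x')=u(x)$, the second exclusion shows that $du(x')$ has rank $k$. Thus $k'=k$, and $x'$ lies in a box $W'$ with the same tuple. By the third exclusion, $\hat v_W=\hat v_{W'}$ on $u(W)\cap u(W')$ for every $v\in E$.

By the first exclusion, these functions realize all 2-jets at every point of a smaller box $Q\ni u(x)$. Lemma 3(ii) therefore applies to $(W\cup W')\cap u^{-1}(Q)$. The points $x$ and $x'$ lie in one fibre, which proves the claim.

**Step 3: approximation.** Let $p\in A_\infty$ and $\eta>0$. Choose a compact set $C\subset X\setminus\mathcal N$ with $\mu(C)>1-\eta$. By Step 2 and the Stone–Weierstrass theorem, some $q\in A_{L^*}$ satisfies $|q-p|<\eta$ on $C$. Truncate $q$ at $\pm\|p\|_\infty$. The result lies in $\overline{A_{L^*}}$ and is within $\eta+2\|p\|_\infty\sqrt\eta$ of $p$ in $L^2$. This proves (a).

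The space $\Pi_\lambda A_{L^*}$ is finite-dimensional, and hence closed. By (a),
$$\Pi_\lambda A_\infty\subset\Pi_\lambda A_{L^*}\subset E_{L^*+1}.$$
So every $E_j$ is contained in $E_{L^*+1}$, which proves (b). ∎

## E Analysis of the example

We use the notation of Section 5.

**The operator is admissible.** Each $\chi_j$ is orthogonal to $\cos y$ and $\cos2y$ on $[0,\pi]$. For $\chi_m$, orthogonality to $\cos y$ follows from the symmetry $y\mapsto\pi-y$, and
$$\int_0^\pi\chi_m(y)\cos2y\,dy=9\cdot\big(-\tfrac23\big)+5\cdot\tfrac65=0.$$
By parity, the same holds on $[-\pi,0]$. The integral in
$$B_j=\frac1{\sin y_j}\int_0^{y_j}\chi_j(y)\big(\cos y+\tau_j\cos2y\big)\,dy$$
is therefore periodic and vanishes at $0$ and $\pi$. So $B_j$ is analytic on the torus. With $\alpha_j=1+\tau_j\cos y_j$, formula (3) becomes
$$a_j=\frac{\alpha_j+t_jB_j}{1+t_j\chi_j}. \tag{7}$$
Thus $a_j$ is analytic, $\tau_j=O(\delta)$ and $a_j=1+O(\delta)$. Take $\delta$ small enough that $a_j,\nu_j,\psi_j>0$ and $|\tau_j|<1/2$.

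Let $G$ be the diagonal coefficient matrix in (4), with entries $a_j$ and $1$. Define a density $\rho$ and a Riemannian metric $\mathsf g$ by
$$\rho^{1+d/2}=2^{d/2}\,\omega\sqrt{\det G},\qquad\mathsf g=\tfrac\rho2\,G^{-1}.$$
Both are analytic, and they satisfy $\rho\sqrt{\det\mathsf g}=\omega$ and $\frac\rho2\mathsf g^{-1}=G$. Hence (4) is their weighted Laplace operator, with measure $\mu_\theta$. Every compact smooth Riemannian manifold embeds isometrically in a Euclidean space (Nash, 1956). This gives $\mathcal M_\theta$.

Since $\chi_m$ is odd and the other factors of $\omega$ are even in $y_m$, the normalizing constant does not depend on $\theta$. Thus
$$\mu_1=(1+\delta\chi_m)\,\mu_0,\qquad\mu_0\text{ is invariant under }y_m\mapsto-y_m. \tag{8}$$

**Lemma 5.** On the input $f=\cos y_1$, a network with at most $m$ layers outputs the same function of the angles on $\mathcal M_0$ and on $\mathcal M_1$. This function is even in $y_m$.

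*Proof.* Let $\mathbb T_j$ be the torus of the angles $y_1,w_1,\dots,y_{j-1},w_{j-1}$, which is a point for $j=1$. Put
$$V_j=\{\varphi_0+\varphi_1\beta_j:\ \varphi_0,\varphi_1\in C^\infty(\mathbb T_j)\}.$$
We first show that $\mathcal LV_j\subset V_j$.

The operator (4) is the sum of the terms
$$\mathcal Y_i=-\frac1{\psi_i^2\nu_i}\,\partial_{y_i}\big(\psi_i^2\nu_ia_i\,\partial_{y_i}\big),\qquad\mathcal W_i=D_i-2(\partial_{w_i}s_{i+1})\,\beta_{i+1}\,\partial_{w_i}.$$
Set $T_1=0$, and for $j\ge2$ set
$$T_j=\sum_{i<j}\mathcal Y_i+\sum_{i<j-1}\mathcal W_i+D_{j-1}.$$
This is an elliptic operator on $\mathbb T_j$, and it does not involve $\theta$. For $\varphi\in C^\infty(\mathbb T_j)$,
$$\mathcal L\varphi=T_j\varphi-2(\partial_{w_{j-1}}s_j)(\partial_{w_{j-1}}\varphi)\,\beta_j. \tag{9}$$
Here and below, terms with index $j-1$ are absent when $j=1$.

To compute $\mathcal L(\varphi\beta_j)$, use the identity
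$$\mathcal W_{j-1}v=\psi_j^{-1}\big(D_{j-1}(\psi_jv)-vD_{j-1}\psi_j\big).$$
Since $\psi_j\beta_j=\cos y_j$ and $D_{j-1}\psi_j=\kappa_j\cos y_j$, it gives
$$\mathcal W_{j-1}(\varphi\beta_j)=(D_{j-1}\varphi)\beta_j-\kappa_j\varphi\beta_j^2.$$
Also, $\partial_{y_j}\beta_j=-\sin y_j/\psi_j^2$. So (3) gives
$$\mathcal Y_j\beta_j=\frac{\cos y_j+\tau_j\cos2y_j}{\psi_j^2}.$$
Write $c=\cos y_j$. The definition of $\tau_j$ says that $2\tau_j-\kappa_j=s_j(1+s_j\tau_j)$. Therefore
$$c+\tau_j(2c^2-1)-\kappa_jc^2=(1+s_jc)\big((1+s_j\tau_j)c-\tau_j\big).$$
Dividing by $\psi_j^2$ and using $1/\psi_j=1-s_j\beta_j$, we obtain
$$\mathcal L(\varphi\beta_j)=-\tau_j\varphi+\big(T_j\varphi+(1+2s_j\tau_j)\varphi\big)\beta_j. \tag{10}$$

Equations (9) and (10) show that $\mathcal L$ preserves $V_j$. It acts on the pair $(\varphi_0,\varphi_1)$ as an elliptic system on $\mathbb T_j$, or as a matrix when $j=1$. This system is symmetric for the inner product inherited from $L^2(\mu_\theta)$, which is given by a smooth positive definite matrix weight on $\mathbb T_j$. It therefore has a complete orthonormal family of smooth eigenvectors, and these are eigenfunctions of $\mathcal L$.

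It follows that every filter preserves the $L^2$ closure of $V_j$. The system does not depend on $\theta$, and by (8) neither does the inner product on $V_j$. So the action of the filter on this closure does not depend on $\theta$ either.

Now $f=\beta_1\in V_1$. Suppose the inputs to layer $j$ lie in the closure of $V_j$ and do not depend on $\theta$. The same is then true after filtering and adding biases. So the outputs of layer $j$ are functions of the angles in $\mathbb T_j$ and of $\cos y_j$, and they do not depend on $\theta$. If $j<m$, they belong to $L^2(\mathbb T_{j+1})$, which lies in the closure of $V_{j+1}$. Induction proves the lemma. ∎

**Lemma 6.** On $X=\mathcal M_0\sqcup\mathcal M_1$ with input $\cos y_1$, the functions $\mathbb 1_{\mathcal M_1}$ and $\mathbb 1_{\mathcal M_1}\sin y_m$ belong to the $L^2$ closure of $A_\infty$.

*Proof.* Call a function *known* if it is measurable, up to null sets, with respect to the σ-algebra generated by $A_\infty$. Since $A_\infty$ is a unital algebra of bounded functions, its $L^2$ closure consists of the known square-integrable functions. This closure is invariant under every $\Pi_\lambda$. So if $v$ is smooth and known, then $\mathcal Lv$ and $\Gamma(v,v)$ are known.

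Put $Z_j=B_j-\alpha_j\chi_j$. By (7),
$$a_j-\alpha_j=\frac{t_jZ_j}{1+t_j\chi_j}. \tag{11}$$
For $j<m$, at $y_j=\pi/6$ we have $\chi_j=0$ and $B_j>0$. For $j=m$, we have $Z_m=-12(1+\tau_m)y_m+O(y_m^2)$ near $y_m=0$. Each $Z_j$ is thus a nonzero analytic function, and so is nonzero almost everywhere.

We show by induction on $j$ that $\beta_j$ is known, together with $\cos y_i$ and $\cos w_i$ for all $i<j$. This holds for $j=1$. Assume it for $j$.

The functions $s_j$, $\kappa_j$, $\tau_j$ and $(\partial_{w_{j-1}}s_j)^2$ depend only on the earlier cosines, so they are known. So are $\cos y_j=\beta_j/(1-s_j\beta_j)$, $\psi_j$ and $\alpha_j$. The identity
$$\Gamma(\beta_j,\beta_j)=(\partial_{w_{j-1}}s_j)^2\beta_j^4+\frac{a_j\sin^2y_j}{\psi_j^4}$$
now shows that $a_j$ is known.

Suppose $j<m$. The functions $Z_j$ and $\chi_j$ depend only on $\tau_j$ and $y_j$ and are even in $y_j$, so they are known. Where $Z_j\ne0$, equation (11) determines $t_j$. Thus $\cos w_j$ is known, and hence so is $\kappa_{j+1}$. Finally,
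$$\mathcal L\cos w_j=\kappa_{j+1}/\delta-2\delta\sin^2w_j\;\beta_{j+1},$$
so $\beta_{j+1}$ is known. This completes the induction.

At $j=m$, we conclude that $a_m-\alpha_m$ is known. By (11), it vanishes on $\mathcal M_0$ and is nonzero almost everywhere on $\mathcal M_1$. So $\mathbb 1_{\mathcal M_1}$ is known.

On $\mathcal M_1$, the function $a_m-\alpha_m$ has the sign of $Z_m$. Since $Z_m$ is odd in $y_m$, the ratio $Z_m/\sin y_m$ is a function of $\tau_m$ and $\cos y_m$, and is known. These two facts determine the sign of $\sin y_m$ on $\mathcal M_1$. Its modulus is determined by $\cos y_m$. ∎

## F Proofs of the main results

**Proof of Theorem 1.** For part 1, take $X=\mathcal M$. By Lemma 1, the output of $\mathbf H$ lies in $\overline{A_\infty}$. By Proposition 2(a) and Lemma 1, it is an $L^2$ limit of outputs of low-pass networks with $L^*$ layers. Assumption 3 bounds the difference of the statistical risks by the $L^2$ distance. Proposition 1 gives the statement about graphs.

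For part 2, take $\mathcal M_1$ with $f=\cos y_1$, $g=\sin y_m$ and $14\delta\le\eta$. Note that $m=L^*-1$. Lemma 6, Proposition 2(a) and Lemma 1 show that the infimum of the risk over $\mathcal H_{L^*}$ is zero.

Let $\Phi$ be the output of a network with at most $m$ layers. By Lemma 5, it is even in $y_m$, while $g$ is odd. Using (8) and $|\chi_m|\le14$,
$$\int|\Phi-g|\,d\mu_1\ge(1-14\delta)\int\frac{|\Phi-g|+|\Phi+g|}2\,d\mu_0\ge(1-\eta)\int|g|\,d\mu_0=(1-\eta)\int|g|\,d\mu_1.$$
This is the claimed bound. ∎

**Proof of Theorem 2.** For part 1, take $X=\bigsqcup_i\mathcal M_i$ and approximate the output of $\mathbf H$ in $L^2(\mu)$ as above. The sum of the differences between the mean outputs is at most $J$ times the $L^2(\mu)$ distance. Assumption 3 and Proposition 1 give the claim.

For part 2, take $\mathcal M_0$ and $\mathcal M_1$ with input $\cos y_1$. By Lemma 5 and (8), every network with at most $m=L^*-1$ layers has the same mean output on both. By Lemma 6, Proposition 2(a) and Lemma 1, networks with $L^*$ layers approximate $\mathbb 1_{\mathcal M_1}$ in $L^2$. ∎

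**Proof of Corollary 1.** For part 1, regard networks as continuous functions on the compact space $\bigsqcup_i\mathcal K_i\times\mathcal M_i$. The possible arguments of $\sigma$ in layer $L^*+1$ form a vector space containing the constants. As in Lemma 1, the closure of the outputs of $\mathcal H_{L^*+1}$ is the closed algebra generated by this space.

Suppose this algebra does not separate $(f,x)$ from $(f',x')$. Let $X$ consist of disjoint copies of the two underlying manifolds, carrying $f$ and $f'$. By Lemma 1, every element of $A_{L^*+1}$ takes the same value at $x$ and $x'$. By Proposition 2(b), so does every network of any depth. The Stone–Weierstrass theorem gives part 1.

For part 2, suppose that two signals have equal mean outputs under every network in $\mathcal H_{L^*}$. Form $X$ from them in the same way. By Lemma 1 and Proposition 2(a), they have equal mean outputs under every network. The Stone–Weierstrass theorem on $\bigsqcup_i\mathcal K_i$ completes the proof. ∎
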